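\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Random feature-based two-level protocol and the exact price of bandwidth in online regression with split features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online least squares regression in which two experts observe $d$ features each and may exchange $B$ bits per round. They compete over $T$ rounds with linear predictors of norm at most $R$ that use all the features. For $R\ge\max\{2,d^2\}$ and $B\ge C\ln(RT)$ we show that the minimax regret is, up to absolute constants,
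\[ \min\Big\{T,\ d\ln(RT)+\frac{d^2}{B}\ln R\Big\}. \]
Thus, for polynomially large $R$ and $T\ge d^2\ln R$, matching the Vovk-Azoury-Warmuth (VAW) algorithm requires order $d$ bits per round. The lower bound covers all randomized interactive protocols and uses noiseless labels. It follows from the smoothing property of the Radon transform. The upper bound is attained by a two-level protocol, in which a random feature stands in for the information that has not yet been transmitted. Randomness is necessary: for long horizons every deterministic protocol with $B\le d/4$ has regret of order at least $(d^2/B)\ln T$.
\end{abstract}

\section{Introduction}\label{sec:1}
Online linear regression is well understood when one learner sees all the features. For feature vectors in the unit ball of $\mathbb R^n$, bounded labels and comparators of norm at most $R$, the Vovk-Azoury-Warmuth (VAW) algorithm \cite{Vovk2001,Azoury2001} has regret $O(n\ln(RT))$. The logarithmic dependence on $R$ is a main advantage of this algorithm over gradient descent. It allows for strongly correlated features, whose useful combinations have large coefficients.

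The features of an example are often divided between machines, organizations or models. Rokhlin and Gurtovaya \cite{Rokhlin2025} meet such a division in multi-kernel learning, where each kernel contributes a block of random features. When VAW is run on the concatenated blocks, it competes with sums of functions from different blocks. Their two-level algorithm VAW$^2$ passes only one number from each block to the second level, but its guarantee concerns only the best single block. A similar loss of expressive power in two-layer schemes was described by Hsu et al.\ \cite{Hsu2011}. This contrast leads to a question that is not considered in \cite{Rokhlin2025}: how much must the blocks tell each other to keep the guarantee of the concatenated algorithm?

Two answers are available at the extremes. The experts can send all their features and run VAW. Alternatively, they can run gradient descent, which needs only partial inner products and has regret $O(R\sqrt T)$ (see \cite{Hsu2011}). The closest recent work is that of Collina et al.\ \cite{Collina2025}. Their parties exchange only label predictions, the communication does not depend on the dimension, and the regret bound against joint linear predictors is a power of $T$. Distributional versions of this model are studied in \cite{Kearns2026,Bateni2026}. Other results concern agents that hold different \emph{examples}. These include regret bounds \cite{Hoeven2021,Qiu2026} and quadratic communication lower bounds for batch problems \cite{Dagan2019,Vempala2020}. We know of no earlier result that determines the regret for split features between the two extremes, or that rules out the VAW bound at a bandwidth independent of $d$.

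In this paper we determine this regret up to absolute constants for $R\ge d^2$. A bandwidth of $B$ bits costs an additive term $(d^2/B)\ln R$, which does not grow with $T$. The upper bound develops two ideas of \cite{Rokhlin2025}. First, an unbiased random feature approximation affects the square loss only through its variance. We apply this to the part of a second-order prediction that depends on untransmitted gradients. Second, the same forecaster can be used at two levels, since the regret of the second level depends only logarithmically on a crude bound for the first. Our second copy predicts while the first one is communicating.

Several other ingredients are borrowed. Our potential is a modification of that of the online Newton step \cite{Hazan2007}. Building its matrix from rows sampled by leverage scores goes back to \cite{Cohen2016,Calandriello2017}. We also use random projections \cite{Alon1999}, subtractive dithering \cite{Gray1993}, and the K\"orner-Marton idea of sending a sum by linear hashing \cite{Korner1979}. The lower bound combines the chain rule for mutual information with two classical facts: the Plancherel formula for the Radon transform \cite{Natterer1986} and Kolmogorov's inequality between derivatives \cite{Kolmogorov1949}.

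Section \ref{sec:2} fixes the model and contains three auxiliary lemmas. In Section \ref{sec:3} we analyze the two-level protocol (Theorem \ref{th:1}), prove the lower bound (Theorem \ref{th:2}), and deduce the minimax regret (Theorem \ref{th:3}). We then show that deterministic protocols cannot attain it (Theorem \ref{th:4}). Section \ref{sec:4} compares the bounds, and Section \ref{sec:5} states what remains open.

\section{Preliminaries}\label{sec:2}
Let $n=2d$. A sequence $(x_t,y_t)_{t=1}^T$ is fixed in advance, where
\[ x_t=(x_{t,1},x_{t,2})\in\mathbb R^d\times\mathbb R^d,\qquad \|x_t\|\le1,\qquad |y_t|\le 1. \]
In round $t$ expert $j\in\{1,2\}$ observes $x_{t,j}$. The experts then exchange at most $B\ge1$ bits in total, with any number of alternations. Each bit may depend on everything its sender knows. Next a prediction $\widehat y_t$ is made, and $y_t$ is revealed to both experts.

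The messages, the past labels and a shared source of randomness are called \emph{public}. Public information determines who speaks next, when the exchange stops, and the value $\widehat y_t$. Private randomness is also allowed. Local memory and computation are unrestricted, and all maps are assumed to be Borel. Put
\[ \Reg_T(u)=\sum_{t=1}^T(\widehat y_t-y_t)^2-\sum_{t=1}^T(\langle u,x_t\rangle-y_t)^2,\qquad
\mathcal V=\inf_{\text{protocols}}\ \sup_{(x_t,y_t)}\ \sup_{\|u\|\le R}\E\Reg_T(u). \]
Throughout, $R\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. We write $\|v\|_A^2=\langle v,Av\rangle$, and $\clip$ denotes truncation to $[-1,1]$. With access to the whole of $x_t$, the VAW algorithm with regularization parameter $R^{-2}$ satisfies
\begin{equation}\label{2.1}
\Reg_T(u)\le 1+n\ln(1+R^2T/n),\qquad \|u\|\le R,
\end{equation}
see \cite[Theorem 11.8]{Cesa2006}.

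Call $v\in\mathbb R^m$ \emph{shared} if $v=v_1+v_2$ and expert $j$ knows the share $v_j$. The vector $x_t$ is shared, and so is its image under any public linear map. For a public $\sigma>0$ put $h=\sigma/\sqrt m$ and draw fresh public vectors $U_1,U_2$, independent and uniform on $[-1/2,1/2]^m$. Let $k_j\in\mathbb Z^m$ be the coordinate-wise rounding of $v_j/h+U_j$, and define
\[ Q_\sigma(v)=h(k_1+k_2-U_1-U_2). \]
Given the past, the vectors $k_j-v_j/h-U_j$ are independent and uniform on the same cube. Hence the conditional law of the error $e=Q_\sigma(v)-v$ depends only on $\sigma$, and
\begin{equation}\label{2.2}
\|e\|\le\sigma,\qquad \E e=0,\qquad \E ee^\top\preceq(\sigma^2/m)I.
\end{equation}
For scalars the experts simply send $k_1$ and $k_2$. For vectors we need a cost that does not depend on the size of the shares, which may be much larger than their sum.

\begin{lemma}\label{lem:1}
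Let $v\in\mathbb R^n$ be shared and $L\ge2$. The vector $Q_\sigma(v)$ can be made public, with error probability at most $1/L$, using at most $C(n+\ln L)(1+\|v\|/\sigma)$ bits. No bound on $\|v\|$ needs to be known.
\end{lemma}
\begin{proof}
It suffices to find $k=k_1+k_2$, which satisfies $\|k\|\le(\|v\|/\sigma+2)\sqrt n$. At stage $s=1,2,\dots$ the candidates are the integer points of norm at most $2^s\sqrt n$. Unit cubes around them lie in a ball of radius $(2^s+1/2)\sqrt n$, so there are at most $2^{n(s+3)}$ candidates. Put $b=n(s+3)+s+2+\lceil\log_2L\rceil$ and draw a public $\omega$, uniform on $[0,1)^n$. Expert $j$ sends $\langle k_j,\omega\rangle$ modulo $1$, rounded to $b$ bits. A candidate $k'$ passes if $\langle k',\omega\rangle$ is within $2^{-b}$ of the sum of the two messages modulo $1$. The first candidate that passes is returned.

The true vector passes as soon as it is a candidate. For $k'\ne k$ the number $\langle k'-k,\omega\rangle$ is uniform modulo $1$, so $k'$ passes with probability at most $2^{2-b}$. The total error probability is at most $\sum_s2^{-s}/L=1/L$. The last stage $S$ satisfies $2^S\le2(\|v\|/\sigma+2)$, and at most $C(n+\ln L)S^2$ bits are sent.
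\end{proof}

Put $\rho=T^{-1/2}$. To estimate the norm of a shared vector $v$, draw fresh public standard Gaussian vectors $\gamma_1,\gamma_2$ and compute
\[ r(v)=\Big(\tfrac12Q_\rho(\langle\gamma_1,v\rangle)^2+\tfrac12Q_\rho(\langle\gamma_2,v\rangle)^2\Big)^{1/2}+2\rho. \]

\begin{lemma}\label{lem:2}
Let $r=r(v)$ and $\bar r=\|v\|+\rho$. Then
\[ \E r^2\le10\bar r^2,\qquad \Prob(\bar r\le r\le3\bar r)\ge\tfrac13,\qquad \Prob(r\le s\bar r)\le s^2\quad(s>0),\qquad \E(\bar r/r)\le2. \]
\end{lemma}
\begin{proof}
We can write $(\langle\gamma_1,v\rangle^2+\langle\gamma_2,v\rangle^2)/2=\chi\|v\|^2$, where $\chi$ is exponential with mean $1$. By (\ref{2.2}), $\sqrt\chi\|v\|+\rho\le r\le\sqrt\chi\|v\|+3\rho$. Therefore
\[ \min\{\sqrt\chi,1\}\le r/\bar r\le\max\{\sqrt\chi,3\}. \]
The first three claims follow from $\E\chi=1$, $\Prob(1\le\chi\le9)>1/3$ and $\Prob(\chi\le s^2)\le s^2$. Integrating the third gives the fourth.
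\end{proof}

For the lower bounds we use the rectangle property \cite{Kushilevitz1997}. Once the randomness and the labels are fixed, the inputs that produce a given sequence of messages form a product set. In particular, given the past, a prediction with values in $[-1,1]$ has the form
\begin{equation}\label{2.3}
\widehat y_t=\sum_{l=1}^{2^B}f_l(x_{t,1})g_l(x_{t,2}),\qquad |f_l|\le1,\quad |g_l|\le1,
\end{equation}
where the functions $f_l$ are determined by what the first expert knew before round $t$.

We also use Kolmogorov's inequality \cite{Kolmogorov1949}. If $j\ge2$, and a bounded continuous function $F:\mathbb R\to\mathbb R$ has a bounded $j$-th weak derivative, then
\begin{equation}\label{2.4}
\|F'\|_\infty\le\frac\pi2\,\|F\|_\infty^{1-1/j}\,\|F^{(j)}\|_\infty^{1/j}.
\end{equation}
The next lemma supplies high derivatives. It says that a projection of any bounded density is very smooth along a randomly chosen direction.

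\begin{lemma}\label{lem:3}
Let $1\le k\le d/2$ and $d-k=2j$ with an integer $j$. Fix orthonormal $p_1,\dots,p_{k-1}\in\mathbb R^d$, and let $p_k$ be uniform on the unit sphere of their orthogonal complement. Let $a$ be uniform in the unit ball of $\mathbb R^d$, and fix $f:\mathbb R^d\to[-1,1]$. Denote by $\nu$ the density on $\mathbb R^k$ of the signed measure
\[ S\mapsto\E_a\big[f(a)\mathbf 1\{(\langle p_1,a\rangle,\dots,\langle p_k,a\rangle)\in S\}\big]. \]
Then its $j$-th weak derivative in the last variable satisfies $\E_{p_k}\|\partial_k^j\nu\|_{L^1}\le(\pi d)^j$.
\end{lemma}
\begin{proof}
Let $V_m$ be the volume of the unit ball in $\mathbb R^m$, and put $\varphi(a)=f(a)\mathbf 1\{\|a\|\le1\}/V_d$. Then $\|\varphi\|_{L^2}^2\le1/V_d$. For the Fourier transform with kernel $e^{-2\pi i\langle\xi,a\rangle}$ we have $\widehat\nu(\eta)=\widehat\varphi(\eta_1p_1+\dots+\eta_kp_k)$. The vector $p_k$ ranges over the unit sphere of a $(2j+1)$-dimensional space, and this sphere has area $\Omega=(2j+1)V_{2j+1}$. The Jacobian of polar coordinates in this space is $|\eta_k|^{2j}$. Thus the Plancherel formula gives
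\[ \E\|\partial_k^j\nu\|_{L^2}^2=(2\pi)^{2j}\,\E\int_{\mathbb R^k}|\eta_k|^{2j}\Big|\widehat\varphi\Big(\sum_{i\le k}\eta_ip_i\Big)\Big|^2d\eta=(2\pi)^{2j}\frac{2}{\Omega}\|\varphi\|_{L^2}^2. \]
The function $\nu$ is supported in the unit ball. By the Cauchy-Schwarz inequality,
\[ \E\|\partial_k^j\nu\|_{L^1}^2\le(2\pi)^{2j}\,\frac2\Omega\,\frac{V_k}{V_d}. \]
An inscribed cube shows that $V_m\ge(4/m)^{m/2}$, whence $\Omega\ge2(4/d)^j$ and $V_{2j}\ge(4/d)^j$. An inscribed product of two balls shows that $V_d\ge2^{-d/2}V_kV_{2j}\ge V_kd^{-j}$, since $d/2\le2j$. So the right-hand side is at most $(\pi d)^{2j}$.
\end{proof}

\section{Main results}\label{sec:3}
We begin with a \emph{basic forecaster}, which sends five shared scalars per example and occasionally stops for a longer exchange. Put
\[ \lambda=R^{-2},\qquad\theta=\frac1{400},\qquad\delta=\frac1{100},\qquad\kappa=\frac{\theta\delta^2}{2n}. \]
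Its state consists of a public vector $w$ with $\|w\|\le R$, a public matrix $A\succeq\lambda I$, and a vector $D\in\mathbb R^n$ of untransmitted gradients. Each expert knows its own block of $D$. Initially $w=D=0$ and $A=\lambda I$. For an example $(x,y)$ consider the shared vectors $z=A^{-1/2}x$ and $\Delta=A^{-1/2}D$. One \emph{step} consists of the following operations.
\begin{itemize}
\item Compute $r=r(z)$.
\item If $r^2>\theta$, predict $\widehat y=0$ and put $D^+=D$. Otherwise draw a public standard Gaussian vector $\gamma$ and predict
\begin{equation}\label{3.1}
\widehat y=\clip\widehat\mu,\qquad \widehat\mu=Q_\rho(\langle w,x\rangle)+2\,Q_\rho(\langle\gamma,z\rangle)\,Q_\rho(\langle\gamma,\Delta\rangle).
\end{equation}
In this case, after seeing $y$, put $D^+=D+(y-\widehat y)x$.
\item With probability $p=\min\{1,r^2/\theta\}$ synchronize. Otherwise pass to the state $(w,A,D^+)$.
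\end{itemize}
In (\ref{3.1}) the map $x\mapsto\langle\gamma,A^{-1/2}x\rangle$ is a single random feature for the kernel $\langle x,A^{-1}x'\rangle$. This kernel mixes the two blocks, so neither expert can evaluate it alone.

To synchronize, put $\Delta^+=A^{-1/2}D^+$ and compute $\widetilde\Delta=Q_{\delta r(\Delta^+)}(\Delta^+)$. Let $w^+$ be the projection of $w+A^{-1/2}\widetilde\Delta$ onto the Euclidean ball of radius $R$ in the norm $\|\cdot\|_A$. Next compute
\[ \widetilde z=Q_{\delta r}(z),\qquad\widetilde x=A^{1/2}\widetilde z,\qquad \alpha=Q_\rho(\langle w^+,x\rangle)-\widehat y,\qquad\beta=\frac{\theta}{2r^2}. \]
The new state is $(w',A',0)$, where
\[ A'=(1-\kappa)A+\kappa\lambda I+\beta\widetilde x\widetilde x^\top \]
and $w'$ minimizes over $\|u\|\le R$ the function
\[ J(u)=(1-\kappa)\|u-w^+\|_A^2+\kappa\lambda\|u\|^2+\beta(\langle u-w^+,\widetilde x\rangle+\alpha)^2. \]
The two vectors are sent with only constant relative accuracy. The factor $1-\kappa$ compensates for the resulting noise in $\widetilde x$.

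\begin{lemma}\label{lem:4}
Assume that all values of $Q$ are transmitted without errors. Let the basic forecaster make $T'\le T$ steps. The next example and the decision to stop may depend on the previous steps and on independent external randomness. Put $H=n\ln(2+R^2\E T')$. Then the expected regret on these steps against any fixed $u$ with $\|u\|\le R$ is at most $CH$. The expected number of synchronizations is at most $CH$, and the expected number of bits spent on vectors via Lemma \ref{lem:1} is at most $C(n+\ln L)H$.
\end{lemma}
\begin{proof}
Consider one step and condition on its initial state and example. Put $\bar r=\|z\|+\rho$ and $\bar p=\min\{1,\bar r^2/\theta\}$. Lemma \ref{lem:2} gives
\begin{equation}\label{3.2}
\bar p/3\le\E p\le10\bar p,\qquad\bar r^2\,\Prob(r^2\le\theta)\le\theta\bar p,\qquad \E(p\bar r/r)\le\min\{2,\bar r\,\E r/\theta\}\le4\bar p.
\end{equation}
So a synchronization has probability at most $10\bar p$. By Lemmas \ref{lem:1} and \ref{lem:2}, the expected cost of the two vectors is at most $C(n+\ln L)\E[p(1+\bar r/r)]\le C(n+\ln L)\bar p$. We show that the regret is also controlled by $\bar p$, and then bound the sum of the $\bar p$.

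Put $f=\langle u,x\rangle$ and $\varrho=(y-\widehat y)^2-(y-f)^2$. Define the nonnegative potential
\[ \Phi=\|A^{1/2}(u-w)-\Delta\|^2+\|\Delta\|^2. \]
Let $\Phi^+$ be its value at $(w,A,D^+)$, and let $\Phi'$ be its value at the end of the step.

First condition on $r$ and suppose that $r^2\le\theta$. The estimate $\widehat\mu$ has mean $\mu=\langle w,x\rangle+2\langle z,\Delta\rangle$. By (\ref{2.2}) and the identity $\E\langle\gamma,z\rangle^2\langle\gamma,\Delta\rangle^2=\|z\|^2\|\Delta\|^2+2\langle z,\Delta\rangle^2$,
\[ \Var\widehat\mu\le\rho^2+8(\|z\|^2+\rho^2)(\|\Delta\|^2+\rho^2)\le9\bar r^2(\|\Delta\|^2+1). \]
Put $g=y-\widehat y$, so that $|g|\le2$. Expanding the squares, we get
\[ \varrho=2g(f-\widehat y)-(f-\widehat y)^2,\qquad \Phi^+-\Phi=2g(\mu-f)+2g^2\|z\|^2. \]
Since $|y|\le1$, we have $g(\widehat\mu-\widehat y)\le0$. Since $\widehat\mu$ is unbiased,
\[ \E g(\mu-\widehat\mu)=\E(\clip\mu-\clip\widehat\mu)(\mu-\widehat\mu)\le\Var\widehat\mu. \]
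Consequently,
\begin{equation}\label{3.3}
\E[\varrho+\Phi^+-\Phi\mid r]\le26\bar r^2(\|\Delta\|^2+1)-\E[(f-\widehat y)^2\mid r],\qquad r^2\le\theta.
\end{equation}
If $r^2>\theta$, then $p=1$, $\widehat y=0$, $\Phi^+=\Phi$, and
\begin{equation}\label{3.4}
\varrho=2yf-f^2\le2-(f-\widehat y)^2/2.
\end{equation}

Now consider a synchronization, and take expectations over its own randomness. Projection does not increase the distance to $u$. By (\ref{2.2}) and Lemma \ref{lem:2},
\[ \E\|u-w^+\|_A^2\le\Phi^+-\|\Delta^+\|^2+20\delta^2(\|\Delta^+\|^2+1)\le\Phi^+-\tfrac12\|\Delta^+\|^2+\tfrac12. \]
The quadratic part of $J$ is $A'$, so the optimality of $w'$ gives $\Phi'=\|u-w'\|_{A'}^2\le J(u)-J(w')\le J(u)$. Given $w^+$, the variable $\langle u-w^+,\widetilde x\rangle+\alpha$ has mean $f-\widehat y$ and variance at most $\rho^2+\delta^2r^2\|u-w^+\|_A^2/n$. Note that $\beta\delta^2r^2/n=\kappa$ and $\kappa\lambda\|u\|^2+\beta\rho^2\le1/2$. Hence
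\begin{equation}\label{3.5}
\E\Phi'\le\Phi^+-\tfrac12\|\Delta^+\|^2+1+\beta(f-\widehat y)^2.
\end{equation}

Furthermore, $\|\Delta^+\|^2\ge\|\Delta\|^2/2-4\bar r^2\mathbf 1\{r^2\le\theta\}$ and $p\beta\le1/2$. Add (\ref{3.5}), weighted by $p$, to (\ref{3.3}) or (\ref{3.4}). The total coefficient of $(f-\widehat y)^2$ is nonpositive. Averaging over $r$ and using (\ref{3.2}), we obtain
\begin{align*}
\E[\varrho+\Phi'-\Phi]&\le28\bar r^2(\|\Delta\|^2+1)\Prob(r^2\le\theta)+\big(3-\|\Delta\|^2/4\big)\E p\\
&\le\bar p\,\big(28\theta+30+(28\theta-1/12)\|\Delta\|^2\big)\le31\bar p.
\end{align*}
Initially $\Phi=\lambda\|u\|^2\le1$. Thus the expected regret is at most $1+31\,\E\sum\bar p$, where the sum is over all steps.

It remains to estimate this sum. A synchronization increases $\ln\det A$ by at least
\[ n\ln(1-\kappa)+\ln(1+\beta\|\widetilde z\|^2)\ge-\theta\delta^2+\ln(1+\beta\|\widetilde z\|^2). \]
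Suppose that $\|z\|\ge\rho$. On the event $\bar r\le r\le3\bar r$ we have $p\ge\bar p$ and $\|\widetilde z\|\ge r/6-\delta r\ge r/7$. The last logarithm is then at least $\theta/100$. If instead $\|z\|<\rho$, then $\theta\bar p\le4/T$. In both cases the expected increment of $\ln\det A$ in the step is at least
\[ \frac{\theta\bar p}{300}-\frac1T-10\theta\delta^2\bar p\ge\frac{\theta\bar p}{500}-\frac1T. \]
On the other hand, (\ref{2.2}) implies that $\E A'\preceq A+\kappa\lambda I+\beta xx^\top$ in a synchronization. So the expected increment of $\tr A$ in a step is at most $n\kappa\lambda+1/2\le1$. By concavity of the logarithm, the final matrix satisfies
\[ \E\ln\det(A/\lambda)\le n\ln\frac{\E\tr A}{n\lambda}\le n\ln\Big(1+\frac{R^2\E T'}{n}\Big). \]
Therefore $\E\sum\bar p\le CH$, which proves all three claims.
\end{proof}

A synchronization occupies about $1+d/B$ rounds. Giving up these rounds would cost $(d^2/B)\ln(RT)$. However, their number is only logarithmic in $T$, so they form a short prediction problem of their own. This suggests the following \emph{two-level protocol}, built from two independent copies of the basic forecaster:
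\begin{itemize}
\item give the example to the first copy, unless it is synchronizing,
\item otherwise give it to the second copy, unless it is also synchronizing,
\item if both copies are synchronizing, predict $0$.
\end{itemize}
In each round $\lfloor B/3\rfloor$ bits are reserved for the prediction, and the same number for the synchronization of each copy. A synchronization starts in the round after the one that triggered it. A copy ignores the examples that are not given to it.

\begin{theorem}\label{th:1}
There is an absolute constant $C_0$ such that for $B\ge C_0\ln(RT)$ the two-level protocol can be run with $B$ bits per round, and
\begin{equation}\label{3.6}
\E\Reg_T(u)\le C\Big(d\ln(RT)+\frac{d^2}{B}\ln(Rd)\Big),\qquad\|u\|\le R.
\end{equation}
\end{theorem}
\begin{proof}
Consider first the execution without transmission errors. The shares of $\langle w,x\rangle$ and $\langle w^+,x\rangle$ are bounded by $R$. There are at most $12$ other scalar shares per step. They are conditionally centered Gaussian with variance at most $(2RT)^2$, because $A\succeq R^{-2}I$ and $\|D\|,\|D^+\|\le2T$. The two copies make at most $T$ steps together.

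Truncate all scalar shares to $[-20RT^2,20RT^2]$ and take $L=10T^2$ in Lemma \ref{lem:1}. Each scalar then costs $O(\ln(RT))$ bits, so the prediction fits into its budget if $C_0$ is large. By Chebyshev's inequality and the union bound, the actual execution differs from the error-free one with probability at most $1/T$. This changes the expected regret by at most $4$.

Let $T_i\le T$ be the number of rounds in which copy $i$ is synchronizing. A synchronization of $b$ bits lasts at most $1+b/\lfloor B/3\rfloor$ rounds. The first copy does not depend on the second, so Lemma \ref{lem:4} applies to both. They make at most $T$ and $T_1$ steps respectively. Since $\ln(RT)\le B/C_0$,
\[ \E T_1\le C\Big(1+\frac nB\Big)n\ln(RT),\qquad \E T_2\le C\Big(1+\frac nB\Big)n\ln(2+R^2\E T_1). \]
At most $T_2$ examples are given to neither copy, and each of them adds at most $1$ to the regret. Hence
\[ \E\Reg_T(u)\le Cn\ln(RT)+C\Big(1+\frac nB\Big)n\ln(2+R^2\E T_1). \]
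If $B\ge n$, use $T_1\le T$. If $B<n$, use $\E T_1\le Cn^2\ln(RT)/B\le Cn^2$. In both cases we get (\ref{3.6}).
\end{proof}

Theorem \ref{th:1} is a statement about communication: the search in Lemma \ref{lem:1} takes exponential time. The search can be avoided by also sending each coordinate of $k_j$ modulo $2\lceil2^s\sqrt n\rceil+1$, which leaves one candidate to test. This multiplies the cost of a synchronization by $O(\ln n)$.

We now show that the second term in (\ref{3.6}) is unavoidable. In our construction the label is a tiny violation of hidden linear relations between the two blocks. One accurately known relation would typically suffice to detect it. However, the space of valid relations keeps shrinking at random, so the experts must keep learning new ones.

\begin{theorem}\label{th:2}
Let $d$ be a multiple of $8$, and put $\Lambda=\ln\big(R/(10^5d^{3/2})\big)$. If a positive integer $\tau$ satisfies
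\[ \tau\le\frac{d\Lambda}{160B},\qquad \tau\le\frac{8T}{d}, \]
then $\mathcal V\ge d\tau/25$.
\end{theorem}
\begin{proof}
We define a random sequence that does not depend on the protocol. It is then enough to consider deterministic protocols with predictions in $[-1,1]$.

Let $p_1,\dots,p_{d/2}$ be a uniformly random orthonormal system in $\mathbb R^d$. Independently, let $o_1,\dots,o_{d/2}$ be a uniformly random orthonormal basis of $\mathbb R^{d/2}$. Put
\[ M_k=\sum_{i\le k}o_ip_i^\top,\qquad E_k=\operatorname{span}(o_1,\dots,o_k),\qquad\varepsilon=43/R. \]
The first $T'=d\tau/8$ rounds are divided into phases of length $\tau$. The phases are indexed, in the order of time, by $k=d/2,\,d/2-2,\dots,\,d/4+2$. In each round $t$ of phase $k$ draw independently a uniform sign $y_t$, a uniform point $a_t$ of the unit ball of $\mathbb R^d$, and a uniform point $\xi_t$ of the unit ball of $E_k^\perp\subset\mathbb R^{d/2}$. Put
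\[ x_{t,1}=a_t/3,\qquad x_{t,2}=b_t/3,\qquad b_t=M_ka_t+\xi_t+\varepsilon y_te_1, \]
where $e_1$ is the first coordinate vector and $b_t$ is padded with zeros. Then $\|x_t\|\le1$. For $t>T'$ put $x_t=0$ and $y_t=0$.

Let $v$ be the projection of $e_1$ onto $E_{d/4}$. The vector $v'=M_k^\top v$ is the same in all phases, and $\|v'\|=\|v\|$. Thus
\[ u=\frac{3}{\varepsilon\|v\|^2}(-v',v) \]
satisfies $\langle u,x_t\rangle=y_t$ for all $t$. Moreover, $\|u\|\le R$ if $\|v\|^2\ge0.01$. The variable $\|v\|^2$ has the Beta$(d/8,d/8)$ law. Its distribution function is convex on $[0,1/2]$ and equals $1/2$ at $1/2$, so $\Prob(\|v\|^2<0.01)\le0.01$. On this exceptional event use the zero comparator. We conclude that the best comparator has expected loss at most $0.01T'$.

Let us bound what the first expert can learn. Let $Z$ consist of all $a_t$, $y_t$ and messages of the first $T'$ rounds. Put $I_k=I(p_k;Z\mid p_1,\dots,p_{k-1})$, the conditional mutual information in nats. The variables $a_t,y_t$ are independent of the vectors $p_i$. By the chain rule,
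\begin{equation}\label{3.7}
\sum_{k\le d/2}I_k=I(p_1,\dots,p_{d/2};Z)\le BT'.
\end{equation}

Fix a round $t$ of phase $k$, and put $j=(d-k)/2\ge d/4$. Let $Z_t$ be the part of $Z$ that precedes round $t$. Given $p_1,\dots,p_{k-1}$, the law of $p_k$ is the uniform law of Lemma \ref{lem:3}. Let $\psi$ be the density, with respect to this law, of $p_k$ given $Z_t$ as well. Then $\E\ln\psi(p_k)\le I_k$. The negative part of $\ln\psi(p_k)$ has expectation at most $1/e$, since $-s\ln s\le1/e$. With $K=d\Lambda/8\ge20B\tau$, Markov's inequality gives
\[ \Prob(\psi(p_k)>e^K)\le(I_k+1)/K. \]

Write the prediction as $\widehat y(a_t,b_t)=\sum_lf_l(a_t)g_l(b_t)$ by (\ref{2.3}). The functions $f_l$ are determined by $Z_t$. Let $\nu_l$ be the corresponding densities from Lemma \ref{lem:3}, and put $W=\sum_l\|\partial_k^j\nu_l\|_{L^1}$. Applying this lemma conditionally on $Z_t,p_1,\dots,p_{k-1}$, we get
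\[ \E\big[W\mathbf 1\{\psi(p_k)\le e^K\}\big]\le2^Be^K(\pi d)^j\le e^{2K}(\pi d)^j. \]
Hence
\begin{equation}\label{3.8}
\Prob\big(W>100e^{2K}(\pi d)^j\big)\le q_k:=\frac{I_k+1}{K}+0.01.
\end{equation}

Let $\mathcal G$ be generated by all data before round $t$ and by the matrices $M_i$, $i\ge k$. Consider the average response to a shift of the second block:
\[ F(s)=\E\big[\widehat y(a_t,M_ka_t+\xi_t+s)\mid\mathcal G\big],\qquad s\in\mathbb R^{d/2}. \]
Denote its Lipschitz constant along a vector $h$ by
\[ N(h)=\sup_{s,\ \zeta\ne0}\frac{|F(s+\zeta h)-F(s)|}{|\zeta|}\in[0,\infty]. \]
The function $N$ is subadditive and absolutely homogeneous. For each $s$ and $\zeta\in\mathbb R$,
\[ F(s+\zeta o_k)=\sum_l\int_{\mathbb R^k}\E_{\xi_t}\Big[g_l\Big(\sum_{i\le k}\eta_io_i+\xi_t+s\Big)\Big]\,\nu_l(\eta_1,\dots,\eta_{k-1},\eta_k-\zeta)\,d\eta. \]
This is a continuous function of $\zeta$, and its $j$-th weak derivative is bounded by $W$. The function itself is bounded by $1$, although the sum has $2^B$ terms. We have $j\ge2$ and $2K/j\le\Lambda$. So (\ref{2.4}) and (\ref{3.8}) imply
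\begin{equation}\label{3.9}
\Prob\big(N(o_k)>50de^\Lambda\big)\le q_k.
\end{equation}

Next we pass from the direction $o_k$ to $e_1$. Mix the vectors $p_1,\dots,p_k$ and the vectors $o_1,\dots,o_k$ by the same orthogonal $k\times k$ matrix. This preserves the joint law of the two systems and leaves all $M_i$, $i\ge k$, unchanged. The data before round $t$ depend on the two systems only through these matrices. Therefore, given $\mathcal G$, the vector $o_k$ is uniform on the unit sphere of $E_k$.

Let $h$ be the normalized projection of $e_1$ onto $E_k$, and let $o'=o_k-2\langle o_k,h\rangle h$. Given $\mathcal G$, the vectors $o'$ and $o_k$ have the same law. Since $N$ is $\mathcal G$-measurable, (\ref{3.9}) holds for $o'$ too. As $4\le k\le d/2$, the conditional density of $\langle o_k,h\rangle$ is at most $\sqrt{k/(2\pi)}\le\sqrt d/2$. Thus $|\langle o_k,h\rangle|\ge1/(10\sqrt d)$ with probability at least $0.9$. It follows that, with probability at least $0.9-2q_k$,
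\[ N(h)\le\frac{N(o_k)+N(o')}{2|\langle o_k,h\rangle|}\le500d^{3/2}e^\Lambda. \]
A shift of length $\zeta\le1$ within $E_k^\perp$ changes the law of $\xi_t$ by at most $1-(1-\zeta)^{d/2}\le d\zeta/2$ in total variation. So $N\le d$ on the unit vectors of $E_k^\perp$. On the same event we therefore have $N(e_1)\le501d^{3/2}e^\Lambda=501R/10^5$, and
\[ \E[(\widehat y_t-y_t)^2\mid\mathcal G]\ge1-2\E[y_t\widehat y_t\mid\mathcal G]=1-F(\varepsilon e_1)+F(-\varepsilon e_1)\ge1-2\varepsilon N(e_1)\ge\tfrac12. \]

By (\ref{3.7}), the average of $q_k$ over the $d/8$ phases is at most $(B\tau+1)/K+0.01\le0.11$. Hence the expected loss of the protocol is at least $(0.9-0.22)T'/2=0.34T'$. Subtracting the loss of the comparator leaves $0.33T'\ge d\tau/25$.
\end{proof}

The proof uses the prediction only through (\ref{2.3}). So Theorem \ref{th:2} remains true if one of the experts makes the prediction privately, using its own features as well. Combining the two theorems, we obtain the minimax regret.

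\begin{theorem}\label{th:3}
Let $R\ge\max\{2,d^2\}$ and $B\ge C_0\ln(RT)$. Then
\[ c\min\Big\{T,\ d\ln(RT)+\frac{d^2}{B}\ln R\Big\}\le\mathcal V\le C\min\Big\{T,\ d\ln(RT)+\frac{d^2}{B}\ln R\Big\}. \]
The lower bound holds for every $B\ge1$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{th:1} and the fact that the zero prediction has regret at most $T$. For the lower bound we first check that, even with unlimited communication,
\begin{equation}\label{3.10}
\mathcal V\ge c\min\{T,d\ln(RT)\}.
\end{equation}
We use three standard constructions (cf.\ \cite{Vovk2001} for the second and \cite{Chen2026} for the necessity of a dependence on the scale). Unused rounds are filled with zeros.

Presenting distinct coordinate vectors with independent uniform signs as labels gives $\mathcal V\ge\min\{T,d\}$.

Next present each of $d$ coordinate vectors $\lfloor T/d\rfloor$ times. Its labels are independent signs with mean $u_i$, where the $u_i$ are independent and uniform on $[-1,1]$. After $s$ observations the expected posterior variance of $u_i$ is $2/(3(s+2))$. Summing over $s$ and $i$ gives $\mathcal V\ge\frac23d\ln(T/(2d))$.

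Finally, put $S=R/\sqrt{2d}$ and $m=\lfloor\log_4(R/(2\sqrt d))\rfloor$. On each of $d$ disjoint pairs of coordinates play $m$ rounds with independent uniform signs $y_s$ and features
\[ 4^s(-\vartheta_{s-1},1)/S,\qquad \vartheta_s=\sum_{i\le s}4^{-i}y_i. \]
The comparator with blocks $S(1,\vartheta_m)$ has norm at most $R$ and errs by at most $1/3$ in every round. Stopping at time $T$ if necessary, we get $\mathcal V\ge\frac89\min\{T,dm\}$. Since $R\ge d^2$, the three bounds imply (\ref{3.10}).

It remains to prove that $\mathcal V\ge c\min\{T,d^2\ln R/B\}$. If $d$ is bounded by an absolute constant, this follows from (\ref{3.10}). Otherwise apply Theorem \ref{th:2} in dimension $d'=8\lfloor d/8\rfloor$. For large $d$ the assumption $R\ge d^2$ gives $\Lambda\ge(\ln R)/8$. Take $\tau=\lfloor\min\{d'\Lambda/(160B),8T/d'\}\rfloor$. If $\tau\ge1$, Theorem \ref{th:2} gives the claim. If $\tau=0$, then $\min\{T,d^2\ln R/B\}\le C\min\{T,d\}$, and (\ref{3.10}) applies again.
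\end{proof}

The price of bandwidth in Theorem \ref{th:3} does not grow with $T$. The next result shows that this is due to randomization. A deterministic protocol pays a factor $\ln T$, even against comparators of unit norm.

\begin{theorem}\label{th:4}
Let $d\ge12$, $B\le d/4$ and $T\ge d^{14}$. For every deterministic protocol there are a sequence and a vector $u$ with $\|u\|\le1$ such that
\[ \Reg_T(u)\ge\frac{d^2\ln T}{2048B}. \]
\end{theorem}
\begin{proof}
Put $\tau=\lfloor d/(4B)\rfloor$ and $\varepsilon=1/(2d\tau)$. Fix any history, and any set $\mathcal U\subset\mathbb R^d$ of at least $2^{d/2-1}$ vectors of norm at most $\varepsilon$. We claim that the next $\tau$ examples can be chosen so that
\begin{equation}\label{3.11}
|y_t|=1,\qquad y_t\widehat y_t\le0,\qquad x_{t,1}-x_{t,2}=y_tz,
\end{equation}
where $z$ is the difference of two distinct elements of $\mathcal U$.

To see this, give both experts the same vectors $a_1,\dots,a_\tau$ from the ball of radius $1/2$. Choose $y_t=-1$ if $\widehat y_t\ge0$, and $y_t=1$ otherwise. Some sequence of messages is produced by a set $\mathcal A$ of tuples $(a_t)$ of relative volume at least $2^{-B\tau}\ge2^{-d/4}$. These messages determine the predictions and the labels. Consider the translates $\mathcal A+(y_1h,\dots,y_\tau h)$, $h\in\mathcal U$. They lie in a set of relative volume $(1+2\varepsilon)^{d\tau}\le e$, while their relative volumes sum to at least $2^{d/4-1}>e$. So two of them intersect. This gives tuples $(a_t),(a_t')\in\mathcal A$ with $a_t-a_t'=y_tz$. By the rectangle property, the inputs $x_t=(a_t,a'_t)$ with the same labels produce the same messages. This proves (\ref{3.11}).

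We apply the claim in $S=\lfloor T/\tau\rfloor$ consecutive blocks and fill the remaining rounds with zeros. Put $\lambda_0=2d\ln T$. When $z_1,\dots,z_s$ have been chosen, define
\[ A_s=\lambda_0I+\sum_{i\le s}z_iz_i^\top,\qquad G_s=\max_v\Big\{\sum_{i\le s}\big(2\langle v,z_i\rangle-\langle v,z_i\rangle^2\big)-\lambda_0\|v\|^2\Big\}. \]
Let $v_s$ be the maximizer, so that $G_s=\|v_s\|^2_{A_s}$. Since $\|z_i\|\le2\varepsilon$, at least $d/2$ eigenvalues of $A_s$ do not exceed $\lambda_0+8\varepsilon^2s/d$. Intersect the span of their eigenvectors with $v_s^\perp$. Let $\mathcal U$ be a maximal $\varepsilon/2$-separated subset of the $\varepsilon$-ball in this subspace. By volume comparison it has at least $2^{d/2-1}$ elements. The resulting vector $z_{s+1}$ is orthogonal to $v_s$, and
\[ \frac{d}{32(s+s_0)}\le\ell_s:=\langle z_{s+1},A_s^{-1}z_{s+1}\rangle\le1,\qquad s_0=\frac{\lambda_0d}{8\varepsilon^2}=d^4\tau^2\ln T. \]
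By this orthogonality, completing the square gives $G_{s+1}=G_s+\ell_s/(1+\ell_s)$. Therefore
\[ \frac d{64}\ln\Big(1+\frac S{s_0}\Big)\le G_S\le\sum_{s<S}\ln(1+\ell_s)=\ln\det(A_S/\lambda_0)\le d\ln T. \]
The upper estimate gives $\|v_S\|^2\le G_S/\lambda_0\le1/2$, so $u=(v_S,-v_S)$ has norm at most $1$. In block $i$ the protocol loses at least $\tau$, and $u$ loses $\tau(1-\langle v_S,z_i\rangle)^2$. Hence $\Reg_T(u)\ge\tau G_S$. It remains to note that $\tau\ge d/(8B)$ and $S/s_0\ge32T/(d^7\ln T)\ge T^{1/4}$.
\end{proof}

\section{Comparison of the bounds}\label{sec:4}
Our results are theoretical, and we report no computer experiments. Table \ref{tab:1} places them next to the methods discussed in Section \ref{sec:1}.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
\hline
Method & Communication per round & Regret against joint predictors\\ \hline
VAW on concatenated features & $O(d)$ numbers & $O(d\ln(RT))$\\
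Combining expert predictions \cite{Rokhlin2025} & $O(1)$ numbers & guarantee for one block only\\
Gradient descent & $O(1)$ numbers & $O(R\sqrt T)$\\
Two-level protocol (Theorem \ref{th:1}) & $B\ge C_0\ln(RT)$ bits & $O(d\ln(RT)+d^2\ln R/B)$\\ \hline
Any protocol (Theorem \ref{th:3}) & $B$ bits & $\Omega(d\ln(RT)+d^2\ln R/B)$\\
Any deterministic protocol (Theorem \ref{th:4}) & $B\le d/4$ bits & $\Omega(d^2\ln T/B)$ if $T\ge d^{14}$\\ \hline
\end{tabular}
\caption{Regret bounds for $d\ge12$, $R\ge d^2$ and $T\ge d^2\ln R$.}
\label{tab:1}
\end{table}

For instance, let $R=d^2$, $T=d^{10}$ and $B=\lceil\sqrt d\rceil$. The gradient descent bound is $O(d^7)$, the centralized regret is $\Theta(d\ln d)$, and the minimax regret is $\Theta(d^{3/2}\ln d)$. In general, for $T\ge d^2\ln R$ and in the range of Theorem \ref{th:3}, the VAW bound (\ref{2.1}) is attainable up to a constant factor exactly when $B$ is at least of order
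\[ \frac{d\ln R}{\ln(RT)}. \]
If $T$ is polynomial in $R$, this is a constant number of bits per feature.

\section{Conclusion}\label{sec:5}
For comparators of norm $R\ge d^2$ we found the minimax regret of online least squares regression with two blocks of features, up to absolute constants. Splitting the features adds $\Theta((d^2/B)\ln R)$ to the centralized regret, up to the trivial bound $T$. No protocol avoids this term, even when the labels are exactly linear in the features. A random feature and a second copy of the forecaster keep it independent of the horizon, which is impossible for deterministic protocols.

We did not determine the regret for all radii. Theorem \ref{th:1} holds for every $R\ge2$, but Theorem \ref{th:2} starts at $R$ of order $d^{3/2}$. Some restriction is necessary, since at the horizon $T=d^2/B$ gradient descent has regret $O(Rd/\sqrt B)$. The exact trade-off at intermediate radii remains open, as does its dependence on the number of experts. It would also be interesting to attain (\ref{3.6}) in polynomial time without an extra logarithmic factor.

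\end{document}
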